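# Transferring LOCAL Coloring Algorithms to Broadcasts

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that LOCAL coloring algorithms can be used as black boxes when each node broadcasts only one $O(\log n)$-bit message per round. Suppose that $(\deg+1)$-list-coloring, with identifiers and colors in $[\nu]$, has a deterministic $T(\nu)$-round LOCAL algorithm. Then such broadcasts suffice to $(\Delta+1)$-color any graph, with high probability, in
$$T(\operatorname{poly}\log n)\cdot(\log\log n)^{o(1)}+O(\log^{3/2}\log n\cdot\log^* n)$$
rounds. With broadcasts of $O(\log^{1+\varepsilon}n)$ bits, for any constant $\varepsilon>0$, the bound becomes $O(T(\operatorname{poly}\log n)+\log\log n\cdot\log^* n)$.

We also give a randomized algorithm that needs no black box and runs in $O(\log^{5/3}\log n\cdot\log^* n)$ rounds of $O(\log n)$-bit broadcasts. This matches the best exponent known in LOCAL. The previous bound was $O(\log^3\log n)$, even in CONGEST.

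## 1 Introduction

**The coloring problem.** In $(\Delta+1)$-coloring, the nodes of an $n$-node network of maximum degree $\Delta$ choose colors from $\{1,\dots,\Delta+1\}$ so that neighbors differ. It is a standard test of how quickly a network can break symmetry, and of how much communication this takes.

**Distributed models.** Nodes communicate in synchronous rounds. In LOCAL, they exchange messages of any size with their neighbors. In CONGEST, they send a separate $O(\log n)$-bit message over each edge. In BCONGEST, each node sends a single $O(\log n)$-bit message, which all its neighbors receive.

**Distributed coloring.** A few years ago, the best randomized bound was $O(\log^3\log n)$ in all three models. It was reached first in LOCAL [CLP20, GK21], then in CONGEST [HKMT21, HNT22], and finally in BCONGEST by Flin, Ghaffari, Halldórsson, Kuhn, and Nolin [FGH+23]. Each step required redesigning the algorithm.

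Ghaffari and Grunau [GG24] have since lowered the LOCAL bound to $\tilde O(\log^{5/3}\log n)$. To our knowledge, the bounds with small messages have not moved. Flin et al. asked whether broadcasts can color as fast as CONGEST, and hoped that future progress on deterministic list coloring would carry over to their algorithm. We study the general form of their question.

> *Does a faster coloring algorithm with unbounded messages automatically give a faster one with small broadcasts?*

### 1.1 Our Results

In a *list instance*, each node $v$ must choose from a list of at least $\deg(v)+1$ colors. Deterministic list coloring is the bottleneck of the fastest randomized $(\Delta+1)$-coloring algorithms.

Let $\mathcal A$ be any deterministic LOCAL algorithm that solves all list instances with identifiers and colors in $[\nu]$ in $T(\nu)\ge1$ rounds. Nothing is assumed about its messages or its use of identifiers. Below, $C$ is an absolute constant.

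**Theorem 1.** *There is a BCONGEST algorithm that $(\Delta+1)$-colors any $n$-node graph, with high probability, in*
$$T(\log^C n)\cdot2^{O(\sqrt{\log\log\log n})}+O(\log^{3/2}\log n\cdot\log^* n)$$
*rounds.*

The tools behind Theorem 1 also give a bound that does not use $\mathcal A$.

**Theorem 2.** *There is a BCONGEST algorithm that $(\Delta+1)$-colors any $n$-node graph, with high probability, in $O(\log^{5/3}\log n\cdot\log^* n)$ rounds.*

**Slightly longer broadcasts.** Theorem 1 transfers improvements only down to the exponent $3/2$. A little more bandwidth lowers this limit to $1$ and makes the multiplicative loss constant.

**Theorem 3.** *For every constant $\varepsilon>0$, if each node broadcasts $O(\log^{1+\varepsilon}n)$ bits per round, then any $n$-node graph can be $(\Delta+1)$-colored, with high probability, in $O(T(\log^C n)+\log\log n\cdot\log^* n)$ rounds.*

The black box may also be randomized.

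**Corollary 4.** *Suppose list instances can be solved with high probability in $O((\log\log n)^a)$ rounds of LOCAL, for a constant $a>0$. Then $(\Delta+1)$-coloring can be solved with high probability in $(\log\log n)^{\max\{a,3/2\}+o(1)}$ rounds of BCONGEST, and in $(\log\log n)^{\max\{a,1\}+o(1)}$ rounds of $O(\log^{1+\varepsilon}n)$-bit broadcasts.*

We leave open whether the limit $3/2$ can be removed at bandwidth $O(\log n)$.

### 1.2 Technical Contributions

#### 1.2.1 Previous Algorithms & Challenges

High-degree graphs are colored in $O(\log^* n)$ rounds by [FGH+23], so only polylogarithmic degrees matter. There, random color trials *shatter* the graph into components of polylogarithmic size [BEPS16]. With a sufficiently large polylogarithmic bandwidth, every node could then collect its surroundings and run $\mathcal A$. With $O(\log n)$ bits, a whole component must be described in the space of a few identifiers.

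> *Challenge 1: How can we leave components with fewer than $\log n$ edges? The usual analysis leaves $\operatorname{poly}(\Delta)\log n$ nodes.*

Independent trials are too unreliable on components this small, so nodes must coordinate their choices in clusters. The clustering of [GG24] has suitable parameters, but it is built by a recursive LOCAL algorithm.

> *Challenge 2: How can broadcasts build shallow clusters so that each node is adjacent to few of them?*

Finally, the description of a component needs short node names. Two short random names collide with probability far above $1/n$, and $\mathcal A$ guarantees nothing when they do.

> *Challenge 3: How can we run $\mathcal A$ with error $1/\operatorname{poly}(n)$ when distinct short names are unavailable?*

#### 1.2.2 Our Algorithm

**Small components.** If color trials favor nodes of low degree, every set $S$ survives a round with probability $e^{-\Omega(|S|)}$, even when its nodes are adjacent. This leaves components of at most $\log n/\log\log n$ nodes. To remove edges, we sample many trials at once. Each cluster selects one that performs well against *all* trials of the other clusters, so clusters need not agree.

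**Clustering.** We maintain head starts that are never reset. A node joins a cluster as soon as one center dominates those it sees. A single potential function shows that this happens to every node.

**Simulation.** One uniquely labeled node distinguishes all nodes near it, through their paths to it. It therefore suffices that the labels in a ball contain $\Theta(\log n)$ random bits *in total*. We lengthen labels near nodes that failed. Where this overloads the network, we pass to a larger radius, at which much less label length is needed overall.

### 1.3 Related Work

**Shattering.** The standard analysis bounds the survival probability of well-separated sets [BEPS16]. Davies-Peck et al. [DGH+26] identify gaps in several such arguments and repair them with supermartingales. Our analysis also uses a supermartingale, but needs no separation. The best lower bound we know for randomized $(\Delta+1)$-coloring is $\Omega(\sqrt{\log\log n/\log\log\log n})$ [BBD+26].

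**Rounding and clustering.** Local rounding in the form we use is due to [GK21, FGG+23]. The outline of Theorem 2 comes from [GG23, GG24]: cluster, round partially within clusters, and finish by local rounding. Head starts were introduced in [MPX13] and derandomized in [GGH+23, GG24]. Our contributions to this outline are the clustering process and its implementation, together with the partial rounding, by broadcasts.

**Anonymous networks.** Our simulation uses views [YK96] and their compact representation [Tan12].

### 1.4 Organization of the Paper

Section 2 collects tools. Section 3 presents the algorithm and proves Theorems 1 and 2, using a clustering lemma proved in Section 4. Section 5 proves Theorem 3 and Corollary 4.

## 2 Preliminaries

**Notation.** Nodes have unique $O(\log n)$-bit identifiers and know $n$ and $\Delta$. Local computation is unrestricted. Logarithms are binary, and $n$ is sufficiently large. Put
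$$\lambda=\log\log n,\qquad N=\lfloor(\log n)/\lambda\rfloor.$$
A *word* has $O(\lambda)$ bits, so $N$ words fit in a message. "With high probability" (w.h.p.) means with probability $1-O(n^{-c})$ for an arbitrarily large constant $c$. We take union bounds over polynomially many such events without comment.

We use the following result for high degrees.

**Lemma 2.1** ([FGH+23, Theorem 1]). *If $\Delta\ge\log^4n$, a $(\Delta+1)$-coloring can be computed w.h.p. in $O(\log^* n)$ rounds of BCONGEST.*

From now on $\Delta<\log^4n$, so a color is a word. For an uncolored node $v$, let $d(v)$ count its uncolored neighbors. The node maintains a list $L(v)$ of exactly $d(v)+1$ colors unused by its neighbors, discarding any surplus.

The *size* of a set of nodes is the sum of $d(v)+1$ over its uncolored members. Node $u$ is *earlier* than $v$ if $(d(u),\mathrm{ID}(u))<(d(v),\mathrm{ID}(v))$ lexicographically.

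### 2.1 Fingerprints

Two distinct $s$-bit integers are congruent modulo at most $s$ primes. Thus, given $x$ and $k$ other such integers, one of the first $ks+1$ primes $p$ separates $x$ from all of them. We call $(p,x\bmod p)$ a *fingerprint of $x$ against* these integers. It is a word when $k,s\le\operatorname{poly}\log n$. Bit strings are read as integers after prepending a $1$.

In particular, one word lets a node address part of its broadcast to a chosen neighbor. If clusters have identifiers, it can likewise address all its neighbors in a chosen cluster.

### 2.2 Local Rounding

Consider *agents* with $s$-bit names, where $s=O(\log n)$. Each agent $a$ must choose a sign $\sigma_a\in\{-1,1\}$. The objective is
$$F(\sigma)=\sum_a\alpha_a\sigma_a+\sum_e\beta_e\,\sigma_{a(e)}\sigma_{a'(e)}.$$
Agent $a$ knows $\alpha_a$. Each *term* $e$ is stored at some node, and its two agents have different names.

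In an *exchange*, every agent sends $O(s+\lambda)$ bits to the nodes storing its terms. For each term and each of its two agents, the storing node computes a vector with entries in $\{0,\pm\beta_e\}$. Each agent then learns the sum of its vectors.

The next lemma restates the rounding of [GK21, FGG+23] in terms of exchanges. Its first two phases follow [Kuh09, KS18] and [BEG18].

**Lemma 2.2.** *Let $1/\lambda\le\eta\le1$. For some $p=\Theta(1/\eta+\log^* n)$, the agents can deterministically find signs with $F(\sigma)\le\eta\sum_e|\beta_e|$ using $O(p)$ exchanges of vectors with $O((s+\lambda)p^2)$ entries.*

*Proof.* Let $p$ be a sufficiently large prime of the stated order. Call $|\beta_e|$ the weight of $e$. Let $W$ be the total weight and $W_a$ the weight of the terms of $a$, so that $\sum_aW_a=2W$. We will *drop* some terms. The others are *live*.

*Shortening names.* Suppose names currently have $s'$ bits. Among the first $s'p^2$ primes, agent $a$ picks the prime $\pi$ minimizing the weight of its live terms whose two names are congruent modulo $\pi$. This weight is at most $W_a/p^2$. Its new name is $(\pi,\text{old name}\bmod\pi)$, which has $O(\log(s'p))$ bits. Drop the terms whose agents now have equal names.

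After $O(\log^* n)\le p$ repetitions, names have $O(\log p)$ bits, and we have dropped weight at most $2W/p$. Identify the names with distinct monic polynomials over $\mathbb F_p$ of degree $r$, where $r\ge1$ is an absolute constant.

*Choosing slots.* At time $\tau=0,\dots,p-1$, each agent without a slot proposes the value of its polynomial at $\tau$. It takes this value as its slot if the live terms whose other agent proposes or holds that value weigh at most $2rW_a/p$.

A term counts against $a$ at most $r$ times through equal proposals, and at most $r$ times through a held slot. Hence every agent gets a slot. Drop the terms whose agents share a slot. Each was counted by the agent that took the slot last, so they weigh at most $4rW/p$.

*Choosing signs.* Process the slots in order. Agent $a$ picks $\sigma_a$ so that $\alpha_a\sigma_a$ plus its live terms to earlier slots is nonpositive. Then $F(\sigma)$ is at most the dropped weight, which is at most $(4r+2)W/p\le\eta W$. ∎

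### 2.3 Concentration Inequality

**Lemma 2.3.** *Let $Y_1,\dots,Y_k\in[0,R]$ be revealed in order, and suppose the conditional mean of $Y_i$ is always at most a fixed number $q_i$. Then for $z\ge0$,*
$$\Pr\Big[\sum_iY_i\ge1.3\sum_iq_i+z\Big]\le e^{-z/(2R)}.$$

*Proof.* By convexity, the conditional mean of $e^{Y_i/(2R)}$ is at most $1+(\sqrt e-1)q_i/R\le e^{1.3q_i/(2R)}$. Multiply these bounds and apply Markov's inequality. ∎

## 3 Algorithm and Analysis

The algorithm has an integer parameter $b$ with $\log\lambda\le b\le\gamma\lambda$. Here $\gamma>0$ is a constant small enough that every quantity of the form $2^{O(b)}$ below is at most $\log^{1/100}n$. Put $D=\lambda/b$.

> **Algorithm 1.**
>
> 1. **Setting up.** Shatter the graph into components of at most $N$ nodes, and cluster them.
> 2. **Removing edges.** Reduce each component to size $2^{O(b)}\log n$.
> 3. **Shrinking by rounding.** Reduce each component to size $(\log n)/\lambda^5$.
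> 4. **Simulation.** Finish the coloring with calls to $\mathcal A$.

### 3.1 Step 1: Setting Up

**Lemma 3.1.** *After $O(\lambda)$ rounds of BCONGEST, w.h.p. every connected component of uncolored nodes has at most $N$ nodes.*

*Proof.* In each trial, every uncolored node wakes up with probability $1/2$ and tries a uniform color from its list. It keeps the color unless an earlier neighbor tried the same one.

Fix a set $S$ of uncolored nodes, and let $\mathcal E$ be the event that none of them is colored in this trial. Let $a_u$ indicate that $u$ wakes up. Reveal the choices from earlier to later nodes. Given the past, $v$ is colored with probability at least
$$p_v=\frac12\Big(1-\frac1{|L(v)|}\sum_{u\text{ earlier neighbor of }v}a_u\Big).$$
Put $X=\sum_{v\in S}p_v$. Since $(1-p_v)e^{p_v}\le1$, we have $\mathbb E[\mathbf 1_{\mathcal E}e^X]\le1$. By Cauchy–Schwarz, $\Pr[\mathcal E]^2\le\mathbb E[e^{-X}]$.

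Write $X=|S|/2-\sum_ua_u\theta_u/2$, where $\theta_u$ sums $1/|L(v)|$ over the later neighbors $v\in S$ of $u$. These neighbors have $|L(v)|>d(u)$, so $\theta_u\le1$. Also $\sum_u\theta_u\le|S|$. Therefore
$$\mathbb E[e^{-X}]=e^{-|S|/2}\prod_u\frac{1+e^{\theta_u/2}}2\le e^{-|S|/2}\prod_u\Big(1+\frac{\theta_u}3\Big)\le e^{-|S|/6}.$$

This holds after any history, so $S$ survives $R$ trials with probability at most $e^{-R|S|/12}$. There are at most $n(e\Delta)^{N+1}$ connected sets of $N+1$ nodes. As $\log\Delta\le4\lambda$, a union bound finishes the proof for a suitable $R=O(\lambda)$. ∎

Fix one such component. Its nodes keep relaying messages after they are colored. Each node can now broadcast its whole list in $O(1)$ rounds.

The following lemma is proved in Section 4.

**Lemma 3.2.** *Let $1\le\kappa\le2^{O(b)}$. In $O(\lambda D\log^* n)$ rounds of $O((\log n)/\kappa)$-bit broadcasts, a graph with at most $N$ nodes can be partitioned into clusters so that w.h.p.:*

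1. *every closed neighborhood meets at most $\kappa\cdot2^{O(b)}$ clusters;*
2. *each cluster is contained in a rooted tree of depth $O(D)$, each node lies in $O(\lambda)$ of these trees, and nodes know their parents.*

We apply it twice. First, we cluster the component with $\kappa=1$, and call the resulting parts *clusters*. Let $M_1$ be the bound in property 1. In $O(\lambda D)$ more rounds, the roots send unique cluster identifiers down their trees.

For clusters $A$ and $B$, possibly equal, their *link* is the graph formed by the edges between $A$ and $B$. Each node lies in at most $M_1$ links. We can therefore cluster all links simultaneously with $\kappa=M_1$. We call these parts *link-clusters*.

Let $M=2^{O(b)}$ be a power of two, at least $\lambda^2$, that bounds property 1 in both applications.

### 3.2 Step 2: Removing Edges

**Lemma 3.3.** *Let $d$ be a power of two with $M^6\le d\le\sqrt{\log n}$. Let $P$ be the set of uncolored nodes of the component with $d(v)\ge d$. There is an $O(D)$-round procedure that w.h.p. colors at least $|P|/5$ nodes of $P$, provided $|P|\ge M^8(\log n)/d$.*

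*Proof.* Only nodes of $P$ try colors.

*Groups.* Call a link-cluster *large* if it contains at least $M^3$ nodes of $P$. Each node lies in at most $M$ link-clusters, so at most $|P|/M^2$ are large.

Consider $v\in P$ in cluster $A$. For a cluster $B$, let $E_B(v)$ be the set of earlier neighbors of $v$ in $P\cap B$. If $|E_B(v)|\ge M^4$, then one of these neighbors lies in a large link-cluster of the link of $A$ and $B$. In that case, $v$ *reports* to one such link-cluster through that neighbor.

The nodes of $A$ reporting to a given link-cluster form a *group*, which *belongs to* $A$ and *faces* $B$. There are at most $2|P|/M^2$ groups, and each node is in at most $M$ of them.

If $|E_B(v)|<M^4$, call its members *stray* neighbors of $v$. A node has at most $M^5$ stray neighbors.

*The trial.* Put $J=d/M^6$. Each $v\in P$ broadcasts independent uniform colors $\chi_v(1),\dots,\chi_v(J)$ from $L(v)$. For a group $Q$ facing $B$, define
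$$X_Q(i,j)=\big|\{v\in Q:\chi_v(i)=\chi_u(j)\text{ for some }u\in E_B(v)\}\big|.$$
Let $S_A(i)$ count the nodes $v\in P\cap A$ for which $\chi_v(i)$ equals any color sampled by a stray neighbor. Cluster $A$ chooses an index $i_A$ minimizing
$$\operatorname{cost}_A(i)=S_A(i)+\sum_{Q\text{ belonging to }A}\ \max_jX_Q(i,j).$$
Each $v\in P\cap A$ tries $\chi_v(i_A)$ and keeps it unless an earlier neighbor tried the same color.

*Implementation.* Link-clusters count their nodes of $P$, and sum the matrices $X_Q$, along their trees. This needs messages of $O(M\lambda^2J^2)=O(\log n)$ bits. Each root computes the row maxima. It lies in or is adjacent to the cluster that the group belongs to, so it can pass them to that cluster. Clusters then sum their costs along their own trees. All of this takes $O(D)$ rounds.

*Analysis.* Whatever the other clusters choose, at most $\operatorname{cost}_A(i_A)$ nodes of $P\cap A$ fail. So the number of failures is at most
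$$\frac1J\sum_A\sum_i\operatorname{cost}_A(i).\tag{1}$$

Fix a function $f$ assigning an index in $[J]$ to each pair $(Q,i)$, and replace each maximum by $X_Q(i,f(Q,i))$. The double sum in (1) becomes $\sum_{v,i}Y_{v,i}$, where $Y_{v,i}\in[0,2M]$ is the contribution of $v$ to index $i$.

Reveal the samples from earlier to later nodes. Let $d^-(v)$ count the earlier neighbors of $v$ in $P$. The conditional mean of $Y_{v,i}$ is at most
$$\frac{d^-(v)}{|L(v)|}+\frac{JM^5}d=\frac{d^-(v)}{|L(v)|}+\frac1M.$$
The later endpoint of an edge has a list at least as long as the earlier one. Hence
$$\sum_{v\in P}\frac{d^-(v)}{|L(v)|}\le\sum_{\text{edges }uv\text{ in }P}\frac12\Big(\frac1{|L(u)|}+\frac1{|L(v)|}\Big)\le\frac{|P|}2.$$
The bounds on the conditional means thus sum to at most $0.51J|P|$.

There are at most $J^{2J|P|/M^2}$ functions $f$. Apply Lemma 2.3 with $z=4M(c\ln n+2J|P|\ln J/M^2)$, and take a union bound over $f$. This covers the function attaining all the maxima. So w.h.p., (1) is at most
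$$0.663|P|+\frac{8\ln J}M|P|+\frac{4cM^7\ln n}d\le0.8|P|,$$
using $M\ge\lambda^2$ and the lower bound on $|P|$. ∎

**Lemma 3.4.** *In $O(\lambda D)$ rounds, the size of the component can be reduced to $O(M^{16}\log n)$ w.h.p.*

*Proof.* Go through the powers of two $d$ from $M^6$ up to $d_{\max}$, the largest one not exceeding $\sqrt{\log n}$. For each, apply Lemma 3.3 four times.

We claim that afterwards at most $M^8(\log n)/d$ uncolored nodes have $d(v)\ge d$. This is trivial for $d=M^6$. For each later $d$, the previous threshold gives twice the desired bound, and $0.8^4<1/2$. The bounds persist because degrees only decrease.

Charge each remaining edge to its endpoint of smaller degree.

- Nodes of degree below $M^6$ are charged at most $NM^6$ edges.
- Each of the $O(\lambda)$ degree ranges $[d,2d)$ with $M^6\le d<d_{\max}$ is charged at most $2M^8\log n$ edges.
- All other edges lie among the at most $2M^8\sqrt{\log n}$ nodes of degree at least $d_{\max}$.

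The total is $O(M^{16}\log n)$. ∎

### 3.3 Step 3: Shrinking by Rounding

**Lemma 3.5.** *In $O(D+b^2)$ rounds, the size of the component can be reduced by a constant factor w.h.p.*

*Proof.* Let $U$ be the set of uncolored nodes. In this proof, neighbors are taken in $U$. Put $\omega(v)=|L(v)|$, so the size is $\omega(U)$.

*Removing crowded colors.* The *load* of a color $\chi$ at $v$ is the sum of $1/|L(u)|$ over the neighbors $u$ with $\chi\in L(u)$. The loads at $v$ sum to at most $d(v)$. Thus the set $L'(v)\subseteq L(v)$ of colors with load at most $2$ contains at least half of $L(v)$. For every $\chi\in L'(v)$, it follows that
$$\sum_{u\sim v:\ \chi\in L'(u)}\frac1{|L'(u)|}\le4.\tag{2}$$

*Choosing windows.* Let $\ell=M^3=2^k$. A *window* of $u$ is a sequence of $\ell$ cyclically consecutive colors of $L'(u)$. It is specified by one word.

If $|L'(u)|\le\ell$, node $u$ fixes any window. Each color then occurs in it at most $2\ell/|L'(u)|$ times. Otherwise, $u$ broadcasts $J=\lceil(\log n)/M\rceil$ independent uniform windows. Each contains a given color of $L'(u)$ with probability $\ell/|L'(u)|$.

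For a node $v$, a color $\chi\in L'(v)$, a cluster $A$ and an index $j$, count the neighbors of $v$ in $A$ whose $j$-th random window contains $\chi$. Node $v$ *vetoes* $j$ for $A$ if, for some $\chi$, this count exceeds twice its mean plus $\ell/M$.

By Lemma 2.3, index $j$ is vetoed for $A$ with probability at most $N^2e^{-M^2/2}\le e^{-M^2/4}$. These events are independent over $j$, so w.h.p. every cluster has an index that nobody vetoes.

Each node sends its $J$ veto bits to one neighbor in each adjacent cluster, using $O(\log n)$ bits in total. In $O(D)$ rounds, each cluster finds an unvetoed index, and its members adopt the corresponding windows. By (2), each color of $L'(v)$ now occurs at most $8\ell+M\cdot\ell/M=9\ell$ times in the windows of the neighbors of $v$.

*Halving windows.* Let $x_v$ be the distribution of a uniform entry of the window of $v$. Then
$$\Phi=\sum_{\text{edges }uv}(\omega(u)+\omega(v))\langle x_u,x_v\rangle\le9\,\omega(U).$$
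Keeping the first or the second half of the window replaces $x_v$ by $x_v+\sigma_v\xi_v$, where $|\xi_v|\le x_v$ coordinatewise. The change in $\Phi$ has the form $F(\sigma)$ of Section 2.2, with $\sum_e|\beta_e|\le\Phi$.

Apply Lemma 2.2 with $\eta=1/k$, using nodes as agents and identifiers as names. Both endpoints of an edge know its term, so an exchange takes $O(1)$ rounds and no vectors are sent. Since $k=O(b)$ and $\log^* n=O(b)$, all $k$ halvings take $O(b^2)$ rounds. Each node is left with one color, and $\Phi\le9(1+1/k)^k\omega(U)\le25\,\omega(U)$.

*Resolving conflicts.* Two neighbors *conflict* if they hold the same color. By the bound on $\Phi$, the set $U'$ of nodes with at most $50$ conflicts has weight at least $\omega(U)/2$.

Discard each node of $U'$ that conflicts with a node of $U'$ at least $100$ times heavier. This removes weight at most $\omega(U')/2$. The conflict graph on the rest has constant degree, so broadcasts find a maximal independent set in $O(\log^* n)$ rounds [Lin92]. This set has weight at least $\omega(U)/(4\cdot5001)$, and its nodes keep their colors. ∎

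### 3.4 Step 4: Simulation

Write $T=T(\log^Cn)$, where $C$ is large enough that colors and the names constructed below lie in $[\log^Cn]$. Assume in this section that $T\le\lambda^2$.

Let $H$ be a component of the nodes that are uncolored when this step begins. The graph $H$ stays fixed as its nodes get colored, and distances are measured in $H$. Each node numbers its edges by *ports*.

The procedure below has a capacity $\rho\in[1,\log n]$ and uses messages of $O(\rho\log n)$ bits. We assume that the initial size of $H$ is at most $\rho(\log n)/\lambda^5$.

Given node labels, the depth-$0$ *view* of a node is its label. Its depth-$j$ view consists of its label and, for each port, the port number at the other end and the depth-$(j-1)$ view of that neighbor.

Each node $x$ holds a *mass* $\mu(x)\in[0,N]$. Nodes of positive mass are *senders*. Put $\Lambda=2c\log n$.

> **Algorithm 2.** $\mathrm{Try}(\mu,t)$, for $T+2\le t\le\lambda^3$.
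>
> 1. Each sender $x$ draws a random string of $\lceil\Lambda\mu(x)\rceil+\lceil2\lambda\rceil$ bits. The strings are flooded for $4t$ rounds. A node *overflows*, and stops forwarding, if the distinct strings it has heard have total length above $\rho\Lambda+N(2\lambda+2)$. All nodes within distance $5t$ of an overflow are *alarmed*.
> 2. Each sender takes as its *label* a fingerprint of its string against all different strings it heard. Other nodes take a blank label.
> 3. Nodes compute their depth-$2t$ views and flood them for $2t$ rounds. Each node takes as its *name* a fingerprint of its view against all different views it heard.
> 4. Each uncolored node floods its name, its list and the names of its uncolored neighbors for $T$ rounds through uncolored nodes. If what a node receives is consistent with a valid instance, it simulates $\mathcal A$, with names as identifiers and neighbors ordered by name, and proposes its output.
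> 5. A node keeps its proposal if it lies in its list and no neighbor proposed the same color.

The last line keeps the coloring proper in all cases. Call a sender *duplicated* if another sender of $H$ drew the same string.

**Lemma 3.6.** *$\mathrm{Try}(\mu,t)$ takes $O(t)$ rounds of $O(\rho\log n)$-bit broadcasts. Moreover:*

1. *w.h.p., the duplicated senders have total mass less than $1$;*
2. *every alarmed node has mass more than $\rho$ within distance $9t$;*
3. *an uncolored node $u$ gets colored if it is not alarmed and some sender within distance $t$ of $u$ is not duplicated.*

*Proof.* Line 1 fits the bandwidth by its overflow rule, and line 4 by the bound on the size of $H$. For line 3, store each distinct subview once and refer to it by a pointer. Any set of views of depth at most $2t$ then takes $O(t)$ words per node and edge of $H$, which is $O(\rho\log n)$ bits. Listing subviews by depth and then lexicographically gives each view a canonical encoding to fingerprint.

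(1) Reveal the strings one at a time. Sender $x$ repeats an earlier string with conditional probability at most
$$N\cdot2^{-\lceil\Lambda\mu(x)\rceil-2\lambda}\le2^{-\lceil\Lambda\mu(x)\rceil}/N.$$
Let $R$ sum $\lceil\Lambda\mu(x)\rceil$ over the senders that do so. Then $\mathbb E[2^R]\le(1+1/N)^N\le e$, so $R<\Lambda/2$ w.h.p. Equal strings have equal lengths, so the duplicated mass is at most $2R/\Lambda<1$.

(2) The string of $x$ has at most $\Lambda\mu(x)+2\lambda+2$ bits, and distinct strings come from distinct senders. An overflowing node thus has mass more than $\rho$ within distance $4t$.

(3) Let $z$ be such a sender. We first show that the nodes within distance $t$ of $u$ have distinct names. Suppose two of them, $x\ne y$, have the same name. They heard each other's views, so their depth-$2t$ views are equal.

Take a path of length at most $2t$ from $x$ to $z$, and follow the same ports from $y$. The two walks also arrive through the same port numbers. They are therefore never at the same node at the same time, since tracing back would give $x=y$. So the second walk ends at a node $z'\ne z$ with the same label as $z$. In particular, $z'$ is a sender.

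Going through $u$ and $y$ shows that $\operatorname{dist}(z,z')\le4t$. As $u$ is not alarmed, no node within distance $4t$ of $z$ overflowed, and $z$ heard the string of $z'$. That string differs from its own, so the fingerprint of $z$ separates the two. This contradicts the equality of their labels.

Now consider the ball of radius $T+2\le t$ around $u$ in the uncolored graph. With its current lists and names, it induces a valid list instance with distinct identifiers. Node $u$ and its uncolored neighbors propose exactly their outputs in the run of $\mathcal A$ on this instance. Hence $u$ keeps its proposal. ∎

A *$K$-cover of radius $t$* is an assignment of masses, with total at most $K$, in which every uncolored node has mass at least $1$ within distance $t$. If $K\le\rho$, one call to Try colors everything by Lemma 3.6. The next lemma lowers $K$ at the cost of a larger radius.

**Lemma 3.7.** *Let $\mu$ be a $K$-cover of radius $t$, where $1\le K\le N$ and $T+2\le t\le\lambda^3$. Let $q\ge1$ be an integer. There are $q$ calls to $\mathrm{Try}(\cdot,t)$ such that w.h.p. each call has total mass at most $K^{1/q}$, and every node left uncolored is alarmed in some call. The sum of the masses used is then a $(qK^{1/q})$-cover of radius $9t$.*

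*Proof.* Initially, all uncolored nodes are *active*. A node stops being active once it is colored or alarmed. In call $i=1,\dots,q$, use
$$\mu_i(x)=\begin{cases}K^{i/q-1}\mu(x)&\text{if an active node lies within distance }t\text{ of }x,\\0&\text{otherwise.}\end{cases}$$
Nodes evaluate this condition in $t$ rounds.

The total of $\mu_1$ is at most $K^{1/q}$. Suppose $\mu_{i+1}(x)>0$. Then $x$ was a sender in call $i$, within distance $t$ of a node that was neither colored nor alarmed. By Lemma 3.6(3), $x$ was duplicated. By Lemma 3.6(1), such senders have total $\mu_i$-mass below $1$. So the total of $\mu_{i+1}$ is below $K^{1/q}$.

In call $q$, each active node has mass at least $1$ within distance $t$. Not all of this mass is duplicated, so the node is colored or alarmed. The last claim follows from Lemma 3.6(2). ∎

**Lemma 3.8.** *If $H$ has size at most $(\log n)/\lambda^5$, it can be colored w.h.p. in $T\cdot2^{O(\sqrt{\log\lambda})}$ rounds of BCONGEST.*

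*Proof.* Let $r=\lceil\sqrt{\log\lambda}\rceil$ and $q=2^r$. Mass $1$ on every node is an $N$-cover of radius $T+2$. Apply Lemma 3.7 $r$ times with $\rho=1$. All radii are at most $9^r(T+2)\le\lambda^3$.

The bounds on total mass satisfy $K_0=N$ and $\log K_{j+1}=\log q+(\log K_j)/q$. They never exceed $N$, and
$$\log K_r\le2\log q+\lambda/q^r\le2\log q+1.$$
Finish with one call of capacity $\rho=2q^2$, spreading each message over $O(q^2)$ rounds. The total time is $O(q^29^rT)$. ∎

### 3.5 Proofs of Theorems 1 and 2

In both proofs, Lemma 2.1 handles $\Delta\ge\log^4n$.

**Proof of Theorem 2.** Take $b=\lceil\lambda^{1/3}\rceil$ and run Step 1. Each component has size at most $N^2$, so $O(\lambda)$ applications of Lemma 3.5 color it completely. The total time is
$$O\big(\lambda D\log^* n+\lambda(D+b^2)\big)=O(\lambda^{5/3}\log^* n).\qquad∎$$

**Proof of Theorem 1.** If $T>\lambda^2$, use Theorem 2. Otherwise, take $b=\lceil\lambda^{1/2}\rceil$.

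Step 1 and Lemma 3.4 leave components of size $2^{O(b)}\log n$. Then $O(b)$ applications of Lemma 3.5 reduce the size to $(\log n)/\lambda^5$. Up to this point, the time is
$$O\big(\lambda D\log^* n+b(D+b^2)\big)=O(\lambda^{3/2}\log^* n).$$
Lemma 3.8 completes the coloring. ∎

## 4 Clustering in BCONGEST

This section proves Lemma 3.2. Put
$$\Gamma=2^{20},\qquad m=160\,\Gamma^{2b}+1,\qquad s=\Big\lfloor\frac{\log n}{\kappa m\lambda^2}\Big\rfloor.$$
By the choice of $\gamma$, we have $s\ge4\lambda$.

**Names.** Each node draws a random $s$-bit name. These names need not be distinct. The probability that some $r+1$ nodes share a name is at most $N^{r+1}2^{-sr}\le2^{-sr/2}$. So w.h.p. each name is used by $O((\log n)/s)=O(\kappa m\lambda^2)$ nodes. The rest of the construction is deterministic.

**Tables.** Each node $z$ has an integer *head start* $h(z)$, initially $0$. The *weight* of $z$ at $v$ is $\Gamma^{h(z)-b\cdot\operatorname{dist}(v,z)}$ if this exponent is at least $-2b$, and $0$ otherwise. The weight of a name at $v$ is the largest weight of a node with that name.

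The *table* of $v$ lists the $m$ heaviest names of positive weight, or all of them if there are fewer. Ties are broken by name. Let $Z(v)$ be the total weight of the table, and let $\operatorname{top}(v)\ge1$ be the weight of its first entry.

**Lemma 4.1.** *If all head starts are $O(\lambda)$, the tables can be computed in $O(D)$ rounds. Each entry connects $v$, in a tree of depth $O(D)$, to a root that has this name and attains this weight at $v$. Each node lies in at most $m$ trees. If a name is first at $v$, it is also first at the parent of $v$ in that tree.*

*Proof.* Suppose a name in the table of $v$ is attained by $z\ne v$. Let $u$ be the next node on a shortest path to $z$. The name is exactly $\Gamma^b$ times heavier at $u$. Any name preceding it at $u$ loses a factor of at most $\Gamma^b$ on the way to $v$, and so precedes it at $v$. Its rank at $u$ is therefore no worse than at $v$.

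Consequently, Bellman–Ford computes the tables even if each node keeps only its $m$ best names. Estimates never exceed true weights, so a correct entry is never displaced. Positive weights extend only to distance $O(\lambda/b)=O(D)$.

For each entry that it does not attain itself, $v$ picks as parent a neighbor at which the name is $\Gamma^b$ times heavier. These pointers give the trees. ∎

> **Algorithm 3.** In iteration $\tau=0,1,2,\dots$:
>
> 1. All nodes compute their tables.
> 2. Each unclustered $v$ with $\operatorname{top}(v)\ge Z(v)/160$ joins the cluster $(\tau,z)$, where $z$ is the root of its first entry.
> 3. Every node $z$ chooses a sign $\sigma_z$ as in Lemma 4.2, and increments $h(z)$ if $\sigma_z=1$.

For a node $v$ still unclustered after line 2, let $Y_v=\sum_zw_z\sigma_z$. The sum runs over the roots $z$ of its table entries, with their weights $w_z$ at $v$. Say that $v$ *scores* if $Y_v\ge-Z(v)/2$, and let $g(v)$ count its scores so far.

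When $v$ scores, roots of total weight at least $Z(v)/4$ increase their head starts. So $Z(v)$ grows by a factor of at least $\Gamma/4=2^{18}$. Since $Z(v)$ never decreases,
$$2^{18g(v)}\le Z(v)\le N\cdot2^{20\max_zh(z)}.\tag{3}$$

At the start of iteration $\tau$, define
$$\Phi_\tau=\Big(\frac23\Big)^\tau\sum_z2^{h(z)}+\Big(\frac53\Big)^\tau\sum_{v\text{ unclustered}}2^{-g(v)}.$$

**Lemma 4.2.** *For $\tau=O(\lambda)$, signs with $\Phi_{\tau+1}\le\Phi_\tau$ can be chosen in $O(D\log^* n)$ rounds of $O((\log n)/\kappa)$-bit broadcasts.*

*Proof.* The contribution of $z$ to the first sum is multiplied by $1+\sigma_z/3$. So the first sum changes by a linear form in $\sigma$.

For $v$ unclustered after line 2, let $\psi_v=(5/3)^\tau2^{-g(v)}$, and let $\Psi=\sum_v\psi_v$. Let $\hat Z$ be $Z(v)$ rounded down to a power of two. The indicator that $v$ does not score is at most
$$\frac{4Y_v^2}{\hat Z^2}=\frac{4\sum_zw_z^2}{\hat Z^2}+Q_v(\sigma)\le\frac1{10}+Q_v(\sigma).$$
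Here $Q_v$ collects the cross terms, and the inequality uses $\operatorname{top}(v)<Z(v)/160$. The coefficients of $Q_v$ sum to at most $16$, and each of its terms involves two different names.

The new second sum is therefore at most
$$\sum_v\frac56\psi_v\Big(\frac{11}{10}+Q_v(\sigma)\Big)=\frac{11}{12}\Psi+\frac56\sum_v\psi_vQ_v(\sigma).$$
Thus $\Phi_{\tau+1}-\Phi_\tau\le F(\sigma)-\Psi/12$, where $F$ has the form of Section 2.2 and $\sum_e|\beta_e|\le40\Psi/3$. Lemma 2.2 with $\eta=1/160$ gives $F(\sigma)\le\Psi/12$.

Node $v$ stores the terms of $Q_v$. An exchange is one pass down and one pass up the trees of Lemma 4.1. After scaling by a common factor $3^{\tau+1}2^{O(\lambda)}$, all coefficients are integers of $O(\lambda)$ bits. Each node handles at most $m$ vectors of $O(s(\log^* n)^2)$ words. This is $O(ms\lambda^2)=O((\log n)/\kappa)$ bits, which also suffices for computing the tables. ∎

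**Proof of Lemma 3.2.** Since $\Phi_\tau\le\Phi_0=2N$, every $z$ and every unclustered $v$ satisfy
$$h(z)\le0.585\tau+\log(2N),\qquad g(v)\ge0.736\tau-\log(2N).$$
By (3), an unclustered node can exist only if $\tau\le26\log(2N)$. So $O(\lambda)$ iterations cluster all nodes, in $O(\lambda D\log^* n)$ rounds.

The tree of cluster $(\tau,z)$ consists of the nodes whose first entry in iteration $\tau$ has root $z$. These form a tree by Lemma 4.1. Each node lies in one such tree per iteration, which proves property 2.

For property 1, fix a closed neighborhood and an iteration. Among the nodes of this neighborhood that join a cluster in this iteration, let $u$ minimize $\operatorname{top}(u)$. All the others are within distance $2$ of $u$, so their first names have weight at least $\Gamma^{-2b}\operatorname{top}(u)$ at $u$. If there were $m$ distinct such names, we would have
$$Z(u)\ge m\Gamma^{-2b}\operatorname{top}(u)>160\operatorname{top}(u),$$
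and $u$ would not have joined.

Each name accounts for $O(\kappa m\lambda^2)$ roots, and there are $O(\lambda)$ iterations. The neighborhood therefore meets $O(\kappa m^2\lambda^3)$ clusters. This is $\kappa\cdot2^{O(b)}$ because $b\ge\log\lambda$. ∎

## 5 Coloring with Slightly Longer Broadcasts

With $O(\log^{1+\varepsilon}n)$ bits per broadcast, we can omit Step 3, and Step 4 never overflows.

**Proof of Theorem 3.** We may assume $\varepsilon\le1$. By Lemma 2.1 and Theorem 2, we may also assume $\Delta<\log^4n$ and $T\le\lambda^2$.

Choose $b=\Theta(\varepsilon\lambda)$ small enough that $M^{16}\le\log^{\varepsilon/2}n$. Then $D=O(1)$. Step 1 and Lemma 3.4 take $O(\lambda\log^* n)$ rounds and leave components of size $O(\log^{1+\varepsilon/2}n)$. This meets the size requirement of Section 3.4 with $\rho=\log^\varepsilon n$.

Give every node mass $1$, and apply Lemma 3.7 once with $K=N$, $t=T+2$ and $q=\lceil1/\varepsilon\rceil$. Each call has total mass at most $N^{1/q}\le\rho$, so no node is alarmed by Lemma 3.6(2). Hence all nodes are colored after $O(T)$ more rounds. ∎

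**Proof of Corollary 4.** We use the derandomization argument of [CKP19]. There are at most $2^{3\nu^2}$ list instances with identifiers and colors in $[\nu]$, when neighbors are ordered by identifier. Run the randomized algorithm with parameter $n'=2^{4\nu^2}$, viewing each instance as padded with isolated nodes.

Each instance fails with probability at most $1/n'$. So some assignment of random bits to identifiers works for all instances. Fixing it gives a deterministic algorithm with $T(\nu)=O(\log^a\nu)$. Now apply Theorems 1 and 3. ∎
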